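# Sampling Subsets Using One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lehtinen and Koivisto (2026) proved that a weighted random set can be drawn from any interval of subsets of an $n$-element set in time $O(2^{n/3})$, given the weights and their two zeta transforms. This theorem makes sampling from their block covers efficient. We give a short proof that needs no inclusion–exclusion formula. Its only algebraic ingredient is the three-term identity that already defines the sampler, and it shows that fewer than $6\cdot 2^{n/3}$ table lookups suffice. We also rederive the query guarantees of block covers and prove that, for these three tables, the number of lookups is optimal up to a constant factor.

## 1 INTRODUCTION

Let $V$ be a set of $n$ elements, and let $f$ assign a nonnegative weight to each of its subsets. For $A\subseteq B\subseteq V$, the *interval* $[A,B]$ consists of the sets between $A$ and $B$, and its weight is

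$$f[A,B]:=\sum_{A\subseteq S\subseteq B}f(S)\,.$$

Given an interval of positive weight, we want to draw a member $S$ with probability $f(S)/f[A,B]$. We may consult three tables: $f$ itself, its *lower zeta transform* $\underline F(T):=f[\emptyset,T]$, and its *upper zeta transform* $\bar F(T):=f[T,V]$.

The task arises in learning Bayesian networks, where $S$ is the parent set of a node (Friedman and Koller, 2003; Niinimäki and Koivisto, 2013). Scanning the interval may take $2^n$ steps. Viinikka et al. (2020) instead decide the elements one at a time, which takes $O(n)$ steps if all $3^n$ interval weights are stored. Lehtinen and Koivisto (2026, Theorem 4) run such a sampler, called GENERATE, in time $O(2^{n/3})$ with only the three tables. This is the main technical theorem behind their *block cover* data structure.

Their proof evaluates an interval weight by the shortest of three formulas: the defining sum, an alternating sum over $\underline F$, and an alternating sum over $\bar F$. The alternating formulas are verified by exchanging summations and cancelling signs. The costs are then added along a run that starts from a worst-case interval. The same three formulas appear in the standard solution to the 2018 Japanese Olympiad in Informatics problem *Snake Escaping*, which asks for interval weights (USACO Guide, n.d.).

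Here we prove the theorem in full without these formulas. In an interval, each element is required, free, or forbidden. The three states of any one element are linked by the equation

$$\text{free}=\text{required}+\text{forbidden},$$

and a table gives the weight as soon as some state is unused. So it is enough to keep solving the equation for the rarest state. This single rule replaces the three evaluation procedures and leaves no cancellation to verify. One geometric series then bounds the cost for all starting intervals at once.

The idea of exploiting the rarest state belongs to the two sources above, and unrolling our recursion recovers their formulas. Carrying out inclusion–exclusion one element at a time is folklore. What we contribute is a shorter argument for the same sampler.

Section 3.1 gives the proof, using only the definitions of Section 2.1. The rest of Section 3 treats block covers. Section 4 shows that the exponent cannot be lowered and that none of the tables can be dropped.

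## 2 PRELIMINARIES

We first write the sampler in a symmetric notation and then recall block covers. As is implicit in the original analysis, we charge unit time for an arithmetic operation, a table lookup, an operation on a table index, and a uniform draw from $[0,1]$.

### 2.1 INTERVALS AS TRIPLES

Represent $[A,B]$ by the triple $(A,R,E)$, where $R:=B\setminus A$ and $E:=V\setminus B$, and write $g(A,R,E):=f[A,B]$. The three *parts* partition $V$ and may be empty. We abbreviate $A\cup\{x\}$ to $A+x$.

A set either contains $x$ or does not. Hence, whenever $A,R,E$ partition $V\setminus\{x\}$,

$$g(A,R+x,E)=g(A+x,R,E)+g(A,R,E+x)\,.\tag{1}$$

By definition, the tables hold the weights of the triples that have an empty part:

$$g(\emptyset,R,E)=\underline F(R)\,,\qquad g(A,\emptyset,E)=f(A)\,,\qquad g(A,R,\emptyset)=\bar F(A)\,.\tag{2}$$

In this notation, the sampler of Lehtinen and Koivisto reads as follows.

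**Algorithm GENERATE**

- **G1** Set $Z:=g(A,R,E)$.
- **G2** Stop with output $A$ if $R=\emptyset$. Otherwise take some $x$ out of $R$.
- **G3** Set $Z':=g(A+x,R,E)$.
- **G4** Toss a coin that shows heads with probability $Z'/Z$. On heads, put $x$ in $A$ and set $Z:=Z'$. On tails, put $x$ in $E$ and set $Z:=Z-Z'$. Continue from G2.

### 2.2 BLOCK COVERS

Let $\mathcal C$ be a collection of subsets of a finite set $N$, with nonnegative weights $w$ that vanish outside $\mathcal C$. For a query $Q\subseteq N$, we want to approximate $W(Q):=\sum_{S\subseteq Q}w(S)$ and the distribution $w(S)/W(Q)$ on the subsets of $Q$.

A block cover is a list $B_1,\dots,B_\ell\subseteq N$ such that each member of $\mathcal C$ lies inside some block. Assign each member to the first such block. Let $w_i$ be the function on $2^{B_i}$ that equals $w$ on the sets assigned to $B_i$ and is zero elsewhere. We store $w_i$, its transforms $\underline W_i$ and $\bar W_i$, and the total weight $\tau_i$ assigned to the blocks after $B_i$.

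## 3 THE SOLVE ALGORITHM

Section 3.1 proves the main theorem, and Section 3.2 applies it to block covers. Section 3.3 notes a more direct route to that application when the stored tables may be changed.

### 3.1 SAMPLING FROM AN INTERVAL

Any two terms of (1) determine the third. We therefore compute the weight of a triple as follows.

**Algorithm SOLVE**

- **S1** If some part is empty, look up the weight by (2).
- **S2** Otherwise pick $x$ in a smallest part. Recursively compute the weights of the two triples obtained by moving $x$ to another part, and solve (1) for the remaining term.

Table 1 shows three examples.

*Table 1: SOLVE on $V=\{1,\dots,5\}$, with braces and commas omitted from sets.*

| Wanted | After step S2 | After step S1 |
|---|---|---|
| $g(1,23,45)$ | $g(\emptyset,123,45)-g(\emptyset,23,145)$ | $\underline F(123)-\underline F(23)$ |
| $g(12,3,45)$ | $g(123,\emptyset,45)+g(12,\emptyset,345)$ | $f(123)+f(12)$ |
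| $g(12,34,5)$ | $g(12,345,\emptyset)-g(125,34,\emptyset)$ | $\bar F(12)-\bar F(125)$ |

**Theorem 1.** *Given the tables $f,\underline F,\bar F$ and any interval $[A,B]$ of positive weight, GENERATE returns each $S\in[A,B]$ with probability $f(S)/f[A,B]$. With SOLVE in steps G1 and G3, it makes fewer than $6\cdot2^{n/3}$ lookups and runs in time $O(2^{n/3})$.*

*Proof.* By (1), step G4 replaces the current interval by one of its two halves, sets $Z$ to the weight of that half, and does so with probability $Z_{\rm new}/Z_{\rm old}$. Thus $Z$ stays positive, and no set of weight zero is returned. Any other $S\in[A,B]$ is reached by exactly one sequence of tosses, whose probabilities telescope to $f(S)/f[A,B]$.

Both recursive calls of SOLVE lower the size of a smallest part by one. So if that size is $d$, the recursion is a binary tree of depth $d$. By (1) and (2), it returns the correct weight after $2^d$ lookups.

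GENERATE calls SOLVE at most once for each value of $r=|R|$. In that call the other two parts share $n-r$ elements, so

$$d\;\le\;k:=\min\{r,\lfloor (n-r)/2\rfloor\}\;\le\;n/3\,.$$

A given $k$ can arise only from $r\in\{k,\;n-2k-1,\;n-2k\}$. The total number of lookups is therefore at most

$$3\,\bigl(1+2+\dots+2^{\lfloor n/3\rfloor}\bigr)<6\cdot2^{n/3}.$$

Finally, keep each part as a stack, together with its size and bit mask. After $O(n)$ setup time, moving a top element or undoing the move takes constant time. Hence so does each node of the recursion. □

### 3.2 COUNTING AND SAMPLING WITH BLOCKS

Lehtinen and Koivisto answer a query $Q$ with tolerance $0\le\delta<1$ by two algorithms:

- BLOCKS returns $W':=\sum_{i\le j}\underline W_i(Q\cap B_i)$ for the first $j$ at which $W'\ge(1-\delta)(W'+\tau_j)$. Such a $j$ exists because $\tau_\ell=0$.
- DRAW then selects $i\le j$ with probability $\underline W_i(Q\cap B_i)/W'$ and runs GENERATE on $[\emptyset,Q\cap B_i]$, with ground set $B_i$ and weights $w_i$.

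For completeness, we derive their guarantees (Theorems 1–3 and Corollary 5 in their paper). The error analysis is the standard one (cf. Niinimäki and Koivisto, 2013, Theorem 1).

**Corollary 2.** *We have $(1-\delta)W(Q)\le W'\le W(Q)$. If $W(Q)>0$, the output of DRAW is within total variation distance $\delta$ of the exact distribution. Its call to GENERATE takes time $O(2^{t/3})$, where $t$ is the size of a largest block.*

*Proof.* A set assigned to $B_i$ lies in $Q$ exactly when it lies in $Q\cap B_i$. So, for any $j$, the sum $W'$ is the weight of the family $\mathcal D$ of subsets of $Q$ assigned to the first $j$ blocks. The other subsets of $Q$ weigh at most $\tau_j$ in total. Thus $W'\le W(Q)\le W'+\tau_j$, and the stopping rule gives the first claim.

By Theorem 1, DRAW returns each $S\in\mathcal D$ with probability $w(S)/W'$, and the time bound holds. This is the exact distribution conditioned on $\mathcal D$. Conditioning removes the mass outside $\mathcal D$ and lowers no probability inside it, so the distance is $1-W'/W(Q)\le\delta$. □

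### 3.3 SAMPLING WITHOUT SUBTRACTION

DRAW only needs intervals of the form $[\emptyset,B]$. For these, one can use the standard technique of sampling backwards through a dynamic program, here the fast zeta transform (Yates, 1937).

Split $V$ into $c\le n$ groups $V_1,\dots,V_c$ of size at most $\lceil n/c\rceil$, and store

$$F_0:=f\,,\qquad F_j(T):=\sum_{Y\subseteq T\cap V_j}F_{j-1}(T\setminus Y)\quad(j=1,\dots,c)\,.$$

To build $F_j$, copy $F_{j-1}$. Then, for each $x\in V_j$ in turn, add the entry at $T\setminus\{x\}$ to the entry at $T$ for every $T\ni x$. Building all the tables takes time $O(n2^n)$.

**Algorithm DELETE**

- **D1** Set $T:=B$.
- **D2** For $j=c,\dots,1$, scan the sets $Y\subseteq T\cap V_j$, select one with probability $F_{j-1}(T\setminus Y)/F_j(T)$, and delete it from $T$.
- **D3** Return $T$.

**Proposition 3.** *If $\underline F(B)>0$, then DELETE returns each $S\subseteq B$ with probability $f(S)/\underline F(B)$, in time $O(c\,2^{n/c})$.*

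*Proof.* Exactly one sequence of deletions leads from $B$ to a given $S\subseteq B$. Hence $F_c(B)=\underline F(B)$. A term of value zero is never selected, and for $f(S)>0$ the probabilities along the sequence telescope to $F_0(S)/F_c(B)$. Each of the $c$ scans visits at most $2^{\lceil n/c\rceil}$ sets. □

Taking $c=3$ gives the time bound of Corollary 2 by three plain scans. A larger constant $c$ gives a smaller exponent, still in space $O(2^t)$ per block. This does not replace Theorem 1, since it uses different tables and requires $A=\emptyset$.

## 4 A MATCHING LOWER BOUND

The proof of Theorem 1 still uses three base cases and pays for the smallest part. We now show that both features are forced. Nothing in Section 3 depends on this. For a related exponential query bound, in the setting of coverage functions, see Chakrabarty and Huang (2012).

Following (2), associate $\underline F$ with the part $A$, $f$ with $R$, and $\bar F$ with $E$.

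**Theorem 4.** *Fix an interval $(A,R,E)$ with $|R|\ge2$. Allow an algorithm access to a nonempty selection of the three tables, and let $m$ be the least size of a part associated with an allowed table. Suppose it samples within total variation distance $1/2$ for every nonnegative $f$ with $f[A,B]>0$. Then it makes at least $2^m/4$ lookups in the worst case.*

*Proof.* Let $f_0$ be $0$ on $[A,B]$ and $1$ elsewhere. Draw $H\subseteq V$ uniformly, and put $I:=[H\cap B,\,H\cup A]$. Define

$$h(S):=(-1)^{|A\setminus S|+|S\cap E|}\ \text{ for } S\in I\,,\qquad h(S):=0\ \text{ otherwise.}$$

The intervals $I$ and $[A,B]$ share only $S^*:=A\cup(H\cap R)$, and $h(S^*)=1$. Thus $f:=f_0+h$ is nonnegative, and $S^*$ is the only member of $[A,B]$ with positive weight. The algorithm must return it with probability at least $1/2$.

Toggling a free element of $I$ flips the sign of $h$. So the sum of $h$ over a subinterval of $I$ is zero unless the subinterval is a single set. Consequently, a lookup at $T$ distinguishes $f$ from $f_0$ only under the following conditions:

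- In the weight table, we need $T\in I$, which implies $H\cap R=T\cap R$.
- In the lower transform, we need $H\cap B=(H\cup A)\cap T$, which implies $H\cap A=T\cap A$.
- In the upper transform, we need $(H\cap B)\cup T=H\cup A$, which implies $H\cap E=T\cap E$.

For a fixed lookup in an allowed table, this happens with probability at most $2^{-m}$.

Let $q$ be the worst-case number of lookups. Fix the algorithm's random choices and run it on $f_0$, stopping it if it attempts more than $q$ lookups. This determines at most $q$ lookups and at most one output, all independent of $H$. The run on $f$ can return $S^*$ only if one of these lookups distinguishes $f$ from $f_0$, or if that output equals $S^*$. Averaging over the random choices gives

$$1/2\;\le\;q\,2^{-m}+2^{-|R|}\;\le\;q\,2^{-m}+1/4\,.\qquad\square$$

Three nearly equal parts give the bound $\Omega(2^{n/3})$, matching Theorem 1. If any one table is withheld, give its part two elements and split the rest evenly to obtain $\Omega(2^{n/2})$. In particular, access to $f$ itself, which the original proof also uses, is necessary.

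## 5 CONCLUDING REMARKS

The identity that splits an interval in two also suffices to compute its weight. This yields the theorem of Lehtinen and Koivisto for every interval, with the same tables and an explicit constant. We have not revisited their greedy selection of the blocks, which is independent of the query guarantees.

Two questions remain. First, Theorem 4 gives no useful bound when $A=\emptyset$ and all three tables are allowed. We do not know whether $2^{n/3}$ lookups are needed in that case. Second, SOLVE subtracts, as do the alternating formulas, and may lose accuracy in floating-point arithmetic. DELETE avoids subtraction at the price of extra tables, and it would be useful to compare the two in practice.
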